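# Approximation Schemes for Learning Small Models from Minor-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a smallest model that agrees with a given partially defined Boolean function. We give an efficient polynomial-time approximation scheme for data whose incidence graph excludes a fixed minor. One algorithm covers decision trees, rule lists, additive tree ensembles, Boolean formulas, binary decision diagrams, and Boolean circuits. It also minimizes size plus weighted training error. Its basis is a structure theorem: on data of bounded treewidth, and apart from a light set of exceptional features, every model of these types can be replaced by a model of constant size applied to disjunctions of features. Assuming P ≠ NP, a class of incidence graphs closed under topological minors admits an approximation scheme only if it excludes a minor. We also show that finding a smallest binary decision diagram is NP-hard already at pathwidth 8.

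**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms → Approximation algorithms analysis

**Keywords and phrases** approximation schemes, graph minors, treewidth, decision trees, binary decision diagrams, formula size, circuit size, partially defined Boolean functions

## 1 Introduction

A *classification instance (CI)* is a set of Boolean feature vectors, called *examples*, each labelled 0 or 1. Occam's Razor and the demand for interpretability both ask for a small model that explains the labels. The model may be a decision tree, a rule list, a decision diagram, a formula, or a circuit. In practice one usually permits errors and charges a penalty for each. Every model type $\mathcal M$ thus gives rise to the following problem.

> Minimum $\mathcal M$-Model: given a CI $E$ with a penalty for each example, find a model of type $\mathcal M$ that minimizes its size plus the total penalty of the misclassified examples.

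Large penalties give the classical problem of finding a smallest consistent model. Problems of this kind are NP-hard and hard to approximate [19, 17, 1, 18]. Fixed-parameter algorithms are known when the size of the model is among the parameters [22], and the framework of Ordyniak, Paesani, Rychlicki, and Szeider [21] provides them for many model types at once.

When the model is large, one has to exploit structure in the data instead. The *incidence graph* of a CI joins each example to the features on which it is 1. A smallest decision tree can be found in fpt-time parameterized by the NLC-width or rank-width of this graph [3, 8], and hence by its treewidth, also after renaming features. These algorithms rely on properties specific to decision trees. The paper [3] asks which other structural parameters can be exploited. It is equally natural to ask whether structure helps for any other type of model.

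We answer both questions at the level of approximation.

- If the incidence graph excludes a fixed minor, then a model within a factor $1+\varepsilon$ of the optimum can be found in time $f(\varepsilon)\|E\|^{O(1)}$. This holds for every model type that satisfies three closure conditions (Theorem 8). We verify them for decision trees, rule lists, additive tree ensembles, formulas, general, read-once and ordered binary decision diagrams (BDDs), circuits, and feature selection, with the size measures of Table 1. For these types it suffices that some renaming of the data is minor-free.
- For the same types, and assuming P ≠ NP, we classify all classes of incidence graphs that are closed under topological minors. An approximation scheme exists if and only if the class excludes a minor. A constant-factor approximation exists if and only if the class is not the class of all graphs (Theorem 15).
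- The exact result for decision trees does not carry over to all types. Finding a smallest BDD is NP-hard at pathwidth 8 (Theorem 16).

To our knowledge, no approximation scheme based on the structure of the incidence graph was known for any of these model types. For decision trees our result is incomparable with [3, 8]. It covers classes of unbounded rank-width, such as planar data, but it is approximate and does not cover all dense data of bounded rank-width. The function $f$ that we obtain is non-elementary.

Approximation schemes on minor-free graphs go back to Baker's technique [5], and there are meta-theorems for problems whose solutions are sets of vertices [9, 12]. A formula or a diagram is not such a set. It has its own graph structure, and it can share one test among arbitrarily distant parts of the data. Our main step is to show that a near-optimal model is nevertheless described by a constant number of sets of features (Theorem 11). We then find these sets using the overlays of Dvořák [12]. Subsection 4.1 gives an informal account.

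## 2 Preliminaries

### 2.1 Approximation Schemes

We write $[t]=\{1,\dots,t\}$, and $w(A)=\sum_{x\in A}w(x)$ for a function $w$ and a set $A$. A *polynomial-time approximation scheme (PTAS)* returns, for each fixed $\varepsilon>0$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in polynomial time. It is *efficient* if the degree of the polynomial does not depend on $\varepsilon$. Throughout, $\varepsilon\le 1$.

### 2.2 Graphs, Treewidth, and Minors

For treewidth, pathwidth, minors, and topological minors, see [10]. A *chain* in a rooted forest is a set of vertices that are pairwise in the ancestor relation. An *elimination forest* of a graph is a rooted forest on its vertices in which the two ends of every edge form a chain. We use three known results.

▶ **Proposition 1** (Dvořák [12, Corollary 5.16, with $r=1$]). *Fix $h$. For every positive integer $p$ there is a $k$ such that, given an $n$-vertex $K_h$-minor-free graph $G$, one can compute in time $f(p)n^{O(1)}$ a non-empty list of pairs $(H,\phi)$ with the following properties.*

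1. *$H$ has treewidth at most $k$, and $\phi$ is a homomorphism from $H$ to $G$.*
2. *In each pair, every vertex $v$ of $G$ has a preimage whose neighbourhood is mapped onto the neighbourhood of $v$.*
3. *For every vertex $v$ of $G$, the average of $|\phi^{-1}(v)|$ over the list is at most $1+1/p$.*

▶ **Proposition 2** (Dvořák and Sereni [13, Theorem 28 and Lemma 5]). *From $k$ and $\delta>0$ one can compute a number $D$ with the following property. In every graph of treewidth at most $k$ with non-negative vertex weights, one can delete at most a $\delta$-fraction of the weight so that the rest has an elimination forest of height at most $D$.*

▶ **Proposition 3** ([4, 7]). *Let $\varphi(A_1,\dots,A_m)$ be an MSO formula, and let $G$ be a vertex-labelled graph of treewidth $k$ with rational vertex weights $w_1,\dots,w_m$. Vertex sets that satisfy $\varphi$ and minimize $\sum_i w_i(A_i)$ can be found in time $f(k,|\varphi|)$ times a polynomial in the input size, for a computable $f$.*

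### 2.3 Classification Problems

We identify an example with the set of features on which it is 1. A CI thus consists of a finite set $F$ of features, a family $E$ of distinct subsets of $F$, labels $\mathit{lab}:E\to\{0,1\}$, and penalties $\mathit{pen}:E\to\mathbb Q_{\ge0}$. Its encoding length is $\|E\|$. The incidence graph $G_I(E)$ has vertex set $E\cup F$ and joins $e$ to $f$ if $f\in e$.

The *trace* of $e$ on $S\subseteq F$ is $e\cap S$. We call $S$ a *support set* of a family of examples if any two of them with different labels have different traces on $S$. Following [3], the *renaming* $r_X(E)$ replaces each example $e$ by $e\triangle X$.

For $d\ge1$, we call $E$ *$d$-sparse* if every non-empty topological minor of $G_I(E)$ has a vertex of degree at most $d$. This holds if the treewidth is at most $d$. By a theorem of Mader (see [10]), it holds for some $d=d(h)$ if $G_I(E)$ excludes $K_h$ as a topological minor, and so also if it excludes $K_h$ as a minor. If $E$ is $d$-sparse, then $G_I(E)$ has no $K_{d+1,d+1}$ subgraph and has an orientation with out-degrees at most $d$. The next bound is standard (cf. [15]).

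▶ **Lemma 4.** *Let $E$ be $d$-sparse and $c=d(1+d+2^d)$. For every $S\subseteq F$, the sizes of the distinct traces on $S$ sum to at most $c|S|$.*

**Proof.** Choose one example for each non-empty trace. Build a graph on $S$ by going through these examples. Whenever the current trace contains two non-adjacent features, join one such pair. The result is a topological minor of $G_I(E)$, so it has at most $d|S|$ edges and at most $2^d|S|$ non-empty cliques. Each trace either added an edge or is a clique. Hence there are at most $(d+2^d)|S|$ chosen examples. Together with $S$ they span at most $d(1+d+2^d)|S|$ edges of $G_I(E)$. ◀

▶ **Lemma 5.** *Suppose that $r_X(E)$ is $d$-sparse. Let $E'$ be any renaming of $E$ in which each feature lies in at most half of the examples. Then one can delete at most $4d$ vertices from $G_I(E')$ to obtain a subgraph of $G_I(r_X(E))$.*

**Proof.** If $|E|\le4d$, delete all examples. Otherwise, delete the $m$ features on which the two renamings differ. Each of them lies in at least half of the examples of $r_X(E)$. Thus $m|E|/2\le d(m+|E|)$, which gives $m\le4d$. ◀

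### 2.4 Models

A *model* $M$ has a finite set $\mathit{var}(M)$ of variables and a size $|M|\in\mathbb N$. To each finite set $a$ of variables it assigns an output $M(a)\in\{0,1\}$, which depends only on $a\cap\mathit{var}(M)$ and is computable in polynomial time. If $\mathit{var}(M)\subseteq F$, we put
$$\mathit{cost}(M)=|M|+\mathit{pen}(\{e\in E: M(e)\ne \mathit{lab}(e)\}),$$
and OPT denotes the least cost of a model of the type under consideration. We call the following types *standard*. Each also contains the two constant models, of size 0.

- A *decision tree* tests no variable twice on a path.
- An *additive ensemble* is a collection of decision trees with rational leaf values. It outputs 1 if the values reached have a positive sum.
- A *rule list* is a sequence of rules followed by a default label. A rule consists of a label and a non-empty conjunction of literals on distinct variables. The first satisfied rule determines the output.
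- A *formula* is a binary tree with literals at the leaves. A *circuit* has binary gates and free negations, and each of its inputs and gates has a path to the output. For both, the gates come either from $\{\wedge,\vee\}$ or from the full binary basis.
- A *BDD* is a branching program with sinks 0 and 1. It is *read-once* if no path repeats a variable, and *ordered* if all paths follow one variable order, which is chosen along with the diagram. These are three separate types.
- *Feature selection* is the type of circuits measured by their number of inputs. Its smallest consistent models correspond to smallest support sets.

| Type | Size | Scopes |
|---|---|---|
| decision tree, additive ensemble | number of tests | for each test: its variable, together with the variables of the tests whose 1-subtree contains it |
| rule list | number of literals | for each literal: its variable, together with the positive variables of its rule |
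| formula | number of leaves | $\{v\}$ for each leaf with variable $v$ |
| BDD | number of inner nodes | $\{v\}$ for each node with variable $v$ |
| circuit | number of gates plus 1 | $\{v\}$ for each input $v$; all remaining scopes are empty |
| feature selection | number of inputs | $\{v\}$ for each input $v$ |

**Table 1** The standard types. Scopes are explained in Section 3.

## 3 Introducing Admissible Model Types

In this section we isolate what the algorithm needs from a model type. We attach to each unit of size a set of variables, its *scope*. Informally, the unit disappears if a variable in its scope is set to 0, and it is copied if such a variable is replaced by a disjunction.

Given pairwise disjoint sets $X_1,\dots,X_t$, which we call *pools*, we write
$$X=X_1\cup\dots\cup X_t\qquad\text{and}\qquad \pi(a)=\{i\in[t]:a\cap X_i\neq\emptyset\}.$$

▶ **Definition 6.** Consider a model type that is closed under changing the names of variables, contains both constants with size 0, and satisfies $|\mathit{var}(M)|\le|M|$. It is *admissible* if each model $M$ has a multiset $\mathit{sc}(M)$ of exactly $|M|$ subsets of $\mathit{var}(M)$, computable from $M$, such that the following conditions hold.

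**(A1) Restriction.** For every $t\ge0$ one can compute a finite list $\mathcal L_t$ of models with variables in $[t]$ with this property. For every model $M$ and every set $U$ of $t$ variables, identified with $[t]$, some $N\in\mathcal L_t$ agrees with $M$ on all subsets of $U$ and satisfies $\mathit{sc}(N)\subseteq\mathit{sc}(M)$ as multisets.

**(A2) Pooling.** Let $N$ have variables in $[t]$, and let $X_1,\dots,X_t$ be pools. Let $\mathcal K$ be an explicitly listed non-empty family of subsets of $X$, closed under taking subsets, whose members meet each pool at most once. Put $n(\sigma)=|\{\tau\in\mathcal K:\pi(\tau)=\sigma\}|$. One can compute in polynomial time a model $M$ with variables in $X$ such that
$$M(a)=N(\pi(a))\text{ for all }a\in\mathcal K,\qquad |M|\le\sum_{\sigma\in \mathit{sc}(N)}n(\sigma).$$

**(A3) Exceptions.** There is a constant $\gamma\ge1$ with this property. Let $M$ be a model and let $Y\subseteq Z$ be sets of variables. Let $\mathcal B$ be a family of subsets of $Z$, each meeting $Y$, with labels $\lambda:\mathcal B\to\{0,1\}$. One can compute in polynomial time a model $M'$ with variables in $\mathit{var}(M)\cup Z$ and size at most $|M|+\gamma\sum_{b\in\mathcal B}|b|$ such that
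$$M'(a)=M(a)\text{ if }a\cap Y=\emptyset,\qquad M'(a)=\lambda(a\cap Z)\text{ if }a\cap Z\in\mathcal B.$$

▶ **Theorem 7.** *All standard types are admissible, with the scopes of Table 1 and $\gamma=1$.*

**Proof.** For a circuit with $g$ gates and $v\ge1$ inputs, the number of empty scopes is $g+1-v$. This is the cycle rank of the underlying connected multigraph, so it is non-negative. We check the three conditions in turn.

*Condition (A1).* Set all variables outside $U$ to 0 and simplify. In a rule list, a rule whose conjunction becomes empty turns into the default. For trees, ensembles, lists, formulas, and BDDs, simplification removes tests, literals, or nodes, and leaves the scopes of the others unchanged. For circuits it deletes and contracts parts of the underlying multigraph, so the cycle rank does not grow. It remains to reduce to a finite list.

There are finitely many decision trees on $[t]$. The same holds for read-once and ordered BDDs without unreachable nodes, and for rule lists in which no conjunction is repeated.

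In an ensemble, merge trees that have the same tests in the same positions by adding their leaf values. Finitely many collections of tree shapes remain. For each collection and each Boolean function on $[t]$, linear programming finds leaf values realizing the function if there are any.

A circuit with more than $t2^t$ gates can be replaced by a constant or by the full disjunctive normal form on the same inputs. This adds no scope. The same replacement works for feature selection.

For formulas and general BDDs, let $A$ be a set of variables that occur $o$ times in total, and put $g(o)=(4o+1)t2^t$. We claim that there is an equivalent model in which no variable of $A$ occurs more often than before, and the other variables occur at most $g(o)$ times in total.

- In a BDD, keep the nodes that test $A$. Starting from the source, or from one of the $2o$ arcs leaving these nodes, the next kept node or sink is a function of the variables outside $A$. Compute each such function by a decision tree with fewer than $2^t$ tests. The result is acyclic, since every new path between kept nodes corresponds to an old one.
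- In a formula, every function of the variables outside $A$ can be written with at most $t2^t$ leaves. This settles the case $o=0$. Otherwise, the leaves with variables in $A$ span, together with the root, a tree with $o-1$ branching gates and $2o-1$ connecting paths. Consider one path with the subformulas hanging off it. Let $x$ be the value entering at its bottom, and let $\psi_0,\psi_1$ be its outputs for $x=0,1$. These are functions of the variables outside $A$. Over $\{\wedge,\vee\}$ the output is monotone in $x$, and we replace the path by $(x\wedge\psi_1)\vee\psi_0$. Over the full basis we use $(x\wedge(\psi_0\oplus\psi_1))\oplus\psi_0$.

This proves the claim. Now sort the numbers of occurrences as $o_1\le\dots\le o_t$. If $o_{j+1}>g(o_1+\dots+o_j)$ for some $0\le j<t$, apply the claim to the first $j$ variables. No variable gains occurrences, and the size drops. When this is no longer possible, the size is bounded by a computable function of $t$.

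*Condition (A2).* Discard the features that lie in no member of $\mathcal K$, so that $|X_i|=n(\{i\})$. Set the variables with empty pools to 0. For formulas, circuits, and feature selection, substitute the disjunction of $X_i$ for variable $i$. In a circuit this preserves the cycle rank. In a BDD, replace each node testing $i$ by a sequence of nodes evaluating this disjunction, in a fixed order of $X_i$. This keeps a diagram read-once or ordered. In all these cases the size bound follows directly.

We expand a decision tree from the root down, keeping the set $\tau\in\mathcal K$ of features that have been answered positively. A test $u$ of variable $i$ becomes a sequence of tests of those $f\in X_i$ with $\tau\cup\{f\}\in\mathcal K$. After a positive answer for $f$, we expand the 1-subtree of $u$ with $\tau\cup\{f\}$. After only negative answers, we expand the 0-subtree with $\tau$. As $\mathcal K$ is closed under subsets, the new tree simulates $N$ on $\mathcal K$. Each copy of $u$ is determined by the set $\tau\cup\{f\}$, which $\pi$ maps to the scope of $u$. This gives the size bound. Ensembles are expanded tree by tree.

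Consider a rule with positive variables $P$ and negative variables $Q$. Replace it by one rule, with the same label, for each $\tau\in\mathcal K$ with $\pi(\tau)=P$. The new rule has the positive literals $\tau$, and the negative literal $\neg f$ whenever $f\in X_i$, $i\in Q$, and $\tau\cup\{f\}\in\mathcal K$. A set $a\in\mathcal K$ satisfies one of the new rules exactly if $\pi(a)$ satisfies the old one. A positive literal gets $n(P)$ copies, and the literal $\neg i$ gets $n(P\cup\{i\})$ copies.

*Condition (A3).* For a rule list, prepend the rule "$\bigwedge b\Rightarrow\lambda(b)$" for each $b\in\mathcal B$, larger sets first. If $a\cap Z=b$, the first satisfied rule is that of $b$. If $a\cap Y=\emptyset$, no new rule is satisfied. A formula or circuit implements each rule by passing from $M$ to $\bigwedge b\vee M$ or to $\neg\bigwedge b\wedge M$. This adds at most $|b|$ to the size, and the same is true for feature selection.

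For trees and BDDs, first set $Y$ to 0 in $M$. Order the variables so that $Y$ comes first, respecting the order of $M$ if it has one. Test in this order each $y\in Y$ that is the first variable of some member of $\mathcal B$. If all answers are negative, run $M$. After a positive answer for $y$, identify the member of $\mathcal B$ among those that start with $y$, always testing the first variable on which the remaining candidates differ, and output its label. This uses at most $|\mathcal B|$ new tests, and they follow the order on every path. For an ensemble, add this tree of new tests, with value 0 in place of $M$ and sufficiently large positive or negative values at its other leaves. ◀

## 4 An Approximation Scheme for Minor-Free Data

This section proves our main result.

▶ **Theorem 8.** *Fix an admissible model type and an integer $h$.*

1. *If $G_I(E)$ is $K_h$-minor-free, then a model of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $f(\varepsilon)\|E\|^{O(1)}$. The exponent depends only on $h$ and the type.*
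2. *If $G_I(E)$ has treewidth $k$, then such a model can be found in time $f(k,\varepsilon)\|E\|^{O(1)}$. The exponent depends only on the type.*
3. *If $G_I(E)$ excludes $K_h$ as a topological minor, then a model of cost $O(\mathrm{OPT})$ can be found in polynomial time.*

*The same statements hold for finding a smallest model that classifies all examples correctly.*

▶ **Corollary 9.** *Theorem 8 holds for all standard types. For these types, its first two parts remain true if the assumption is only made about some renaming of $E$, which need not be given.*

**Proof.** The first claim follows from Theorem 7. Negating a variable does not change the size of a standard model, so we may work with the renaming of Lemma 5. Its incidence graph is $K_{h+4d(h)}$-minor-free in the first case and has treewidth at most $5k$ in the second. ◀

### 4.1 The Main Ideas

Suppose first that the features are arranged in a forest of bounded height, and that every example is a chain. Let $M$ be any model. On the subsets of one root path, $M$ computes one of boundedly many functions. We put features into the same pool if they agree in these functions and in their contribution to the size of $M$. We then keep one representative of each pool and set all other features to 0. What remains is a model of bounded size. Substituting the pools for their representatives gives a model that makes the same predictions as $M$ and is no larger. In this way we need to know nothing about the internal structure of $M$.

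To reach this situation we must give up some features, and with them all examples that contain them. These examples are handled as exceptions, using (A3). A feature can lie in many examples, so we give it a weight that bounds the cost of its exceptions. The weights come from a crude solution, and the features of an optimal model turn out to have total weight $O(\mathrm{OPT})$. We can therefore afford to give up a small fraction of this weight.

What is left is to choose a bounded number of sets of features, subject to first-order conditions. On bounded treewidth, Proposition 3 does this. On minor-free data we first apply Proposition 1, and allow features with several copies to be used only for exceptions.

### 4.2 Templates and Preliminary Results

Fix an admissible type. A *template* for a family $E$ of examples consists of a model $N\in\mathcal L_t$, a rooted forest $\Theta$ on $[t]$, pools $X_1,\dots,X_t$, and an *exception set* $Y$ of features disjoint from the pools. An example is *regular* if it is disjoint from $Y$. We require:

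**(T1)** Every regular example $e$ meets each pool at most once, and $\pi(e)$ is a chain of $\Theta$.

**(T2)** If $i$ is a proper ancestor of $j$ and $f\in X_j$, then at most one feature of $X_i$ occurs together with $f$ in a regular example.

Let $q_0$ be the number of empty scopes of $N$. For $i\in[t]$, let $q_i$ be the number of scopes of $N$ that are chains of $\Theta$ with lowest element $i$. The *size* of the template is
$$q_0+\sum_{i=1}^t q_i|X_i|.$$
Its *prediction* for a regular example $e$ is $N(\pi(e))$.

▶ **Lemma 10.** *From a template one can compute, in time $f(t)\|E\|^{O(1)}$, a model that is no larger than the template and makes the same predictions on regular examples.*

**Proof.** Apply (A2) to the family $\mathcal K$ that consists of $\emptyset$ and all subsets of $e\cap X$ for regular $e$. By (T1) it has at most $2^t|E|+1$ members, and $n(\sigma)=0$ unless $\sigma$ is a chain. If $\sigma$ is a chain with lowest element $j$, then by (T2) a set $\tau\in\mathcal K$ with $\pi(\tau)=\sigma$ is determined by its element in $X_j$. Hence $n(\sigma)\le|X_j|$. Finally, $n(\emptyset)=1$. ◀

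The next theorem is the converse. Choosing representatives in a forest of bounded height is a familiar device for graphs and for MSO formulas [20, 14]. The new point is to apply it to the behaviour and the size of a model.

▶ **Theorem 11 (template theorem).** *From $k\ge1$ and $\delta>0$ one can compute a number $t^*$ with the following property. Let $E$ be a family of subsets of $V$ whose incidence graph has treewidth at most $k$. Let $w:V\to\mathbb Q_{\ge0}$, and let $M$ be any model. Then $E$ has a template with at most $t^*$ pools, with pools and exception set $Y$ contained in $V$, such that:*

1. *its size is at most $|M|$;*
2. *its prediction for every regular example $e$ is $M(e)$;*
3. *$w(Y)\le\delta w(V)$.*

**Proof.** We take $Y=Y_1\cup Y_2\cup Y_3$, where each part has weight at most $\delta w(V)/3$.

*Large examples.* Orient the incidence graph with out-degrees at most $k$, and put $s=k+\lceil3k/\delta\rceil$. If $|e|>s$, then more than $3k/\delta$ features have an arc towards $e$. Put a lightest one into $Y_1$. Each feature has arcs towards at most $k$ examples, so
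$$w(Y_1)\le\frac{\delta}{3k}\cdot k\,w(V)=\frac{\delta}{3}\,w(V).$$
Every example disjoint from $Y_1$ has at most $s$ features.

*A shallow forest.* Let $P$ be the graph on $V$ that joins two features if they lie in a common example of size at most $s$. In a tree decomposition of the incidence graph, replace each such example by its features and drop the other examples. This shows that $P$ has treewidth less than $(k+1)s$. Proposition 2 gives a set $Y_2$ of the required weight and an elimination forest $\Phi_0$ of $P-Y_2$ whose height is at most some $D=D(k,\delta)$. An example disjoint from $Y_1\cup Y_2$ is a clique of $P-Y_2$, and hence a chain of $\Phi_0$.

*Charges.* For $v\in V\setminus Y_2$, let $\mathit{ch}(v)$ be the number of scopes of $M$ that are chains of $\Phi_0$ with lowest element $v$. Each scope is counted at most once, so
$$\#\{\text{empty scopes of }M\}+\sum_v \mathit{ch}(v)\le|M|.\tag{1}$$

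Let $\Phi$ be a forest of height at most $D$ on a subset of $V\setminus Y_2$, and let $\Delta$ be a positive integer. For a vertex $v$ with root path $v_1,\dots,v_m=v$ in $\Phi$, define:

- its *table*, the function $J\mapsto M(\{v_i:i\in J\})$ on subsets $J$ of $[m]$;
- its *shape*, which consists of its table, the number $\min(\mathit{ch}(v),\Delta)$, and the set of shapes of its children;
- its *profile*, the sequence of shapes of $v_1,\dots,v_m$.

By induction on the height, the number of profiles is bounded by a computable function $T(D,\Delta)$.

Put $\Delta_0=1$. Choose $\Delta_{j+1}>\Delta_j$ to be at least the size of every model in the lists $\mathcal L_t$ with $t\le T(D,\Delta_j)$. The intervals $[\Delta_j,\Delta_{j+1})$ are disjoint. Hence, for some $j<\lceil3/\delta\rceil$, the features with charge in $[\Delta_j,\Delta_{j+1})$ have weight at most $\delta w(V)/3$. Let them form $Y_3$. Let $t^*$ be the maximum of $T(D,\Delta_{j'})$ over all $j'<\lceil3/\delta\rceil$.

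*Pools.* Let $\Phi$ be the forest on $V\setminus Y$ that inherits the ancestor relation of $\Phi_0$, and take profiles in $\Phi$ with $\Delta=\Delta_j$. Number the profiles that occur as $1,\dots,t$. Let $X_i$ be the set of features with profile $i$, and let $\Theta$ be the prefix order on the profiles. Regular examples are chains of $\Phi$, and features in the same pool have the same depth. This gives (T1). It also gives (T2), because a feature has only one ancestor at each depth.

We choose representatives $u_i\in X_i$ from the top down. For a root of $\Theta$, choose any member of its pool. Suppose that $u_i$ has been chosen and that $i'$ is a child of $i$. Some member of $X_i$ has a child with profile $i'$. Since $u_i$ has the same shape as that member, it also has a child with profile $i'$, which we take as $u_{i'}$. Thus $U=\{u_1,\dots,u_t\}$ is closed under ancestors in $\Phi$ and induces a copy of $\Theta$. Let $N\in\mathcal L_t$ be given by (A1) for $M$ and $U$.

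*Predictions.* We have $N(\emptyset)=M(\emptyset)$. Let $e$ be a non-empty regular example with lowest element $v$. Write $e=\{v_i:i\in J\}$, where $v_1,\dots,v_m$ is the root path of $v$. The representatives of $v_1,\dots,v_m$ form the root path of the representative $u$ of $v$. So $N(\pi(e))$ is the value of the table of $u$ at $J$. The tables of $u$ and $v$ are equal, and this value is therefore $M(e)$.

*Size.* We show that $q_i\le\mathit{ch}(v)$ for all $v\in X_i$. A scope counted by $q_i$ is also a scope of $M$, and it is a chain of $\Phi_0$ with lowest element $u_i$. Hence $q_i\le\mathit{ch}(u_i)$. If $\mathit{ch}(u_i)<\Delta_j$, then all features of $X_i$ have the same charge, and we are done. Otherwise, every $v\in X_i$ has charge at least $\Delta_j$. As $v\notin Y_3$, we get
$$\mathit{ch}(v)\ge\Delta_{j+1}\ge|N|\ge q_i.$$
Also, $q_0$ is at most the number of empty scopes of $M$. By (1), the size of the template is at most $|M|$. ◀

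We now construct the weights. For the rest of this section, $E$ is a $d$-sparse CI, $c$ is the constant of Lemma 4, and $G_I(E)$ is oriented with out-degrees at most $d$. The next lemma adapts the rounding that Bansal and Umboh [6] use for dominating sets.

▶ **Lemma 12.** *Let $\alpha=4(2d+1)^2$. One can compute in polynomial time sets $S\subseteq F$ and $R\subseteq E$ such that:*

1. *$S$ is a support set of $E\setminus R$;*
2. *every $e\in R$ satisfies $|e|\le d$ or $\mathit{pen}(e)\le1$;*
3. *$|S|+\mathit{pen}(R)\le\alpha\,\mathrm{OPT}$.*

**Proof.** Consider the linear program that minimizes $\sum_f x_f+\sum_e\mathit{pen}(e)y_e$ over $x,y\ge0$, subject to
$$x(e\triangle e')+y_e+y_{e'}\ge1\qquad\text{whenever }\mathit{lab}(e)\ne\mathit{lab}(e').$$
The variables and the errors of any model give an integral solution. Since $|\mathit{var}(M)|\le|M|$, the optimal value $\Lambda$ is at most OPT. Take an optimal solution and put
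$$S_0=\{f:x_f\ge1/(8d)\},\qquad R_0=\{e:y_e\ge1/4\}.$$
Then $|S_0|\le8d\Lambda$ and $\mathit{pen}(R_0)\le4\Lambda$.

Call $e$ *heavy* if $x(e\setminus S_0)\ge1/4$. A heavy example has more than $d$ features. At most $d$ of its arcs point away from it, so the features with an arc towards it have total $x$-value at least $1/8$. Each feature has arcs towards at most $d$ examples. Hence there are at most $8d\Lambda$ heavy examples.

Let $I$ consist of the heavy examples and of those $e\in R_0$ with $|e|>d$ and $\mathit{pen}(e)>1$. Then $|I|\le(8d+4)\Lambda$. For each $e\in I$, choose $d+1$ of its features. At most $d-1$ other examples contain them all, since there is no $K_{d+1,d+1}$. For each of these, choose one more feature on which it differs from $e$. These at most $2d$ features distinguish $e$ from every other example.

Let $S$ consist of $S_0$ and all chosen features, and let $R=R_0\setminus I$. Items 2 and 3 follow. For item 1, take $e,e'\notin R$ with different labels. If one of them is in $I$, then $S$ distinguishes them. Otherwise neither is in $R_0$, so $x(e\triangle e')\ge1/2$. Neither is heavy, so $e\triangle e'$ meets $S_0$. ◀

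Let $\mathit{tr}(f)$ be the number of distinct traces on $S$ among the examples containing $f$. Define
$$w(f)=\gamma c\,(1+\mathit{tr}(f))+\mathit{pen}(\{e\in R:f\in e\}).$$

▶ **Lemma 13.** *Let $\beta=\alpha(2\gamma c^2+d)$. Every $V\subseteq F$ satisfies $w(V)\le\beta(|V|+\mathrm{OPT})$.*

**Proof.** For $f\in V$, the number $\mathit{tr}(f)$ is at most the number of distinct traces on $S\cup V$ that contain $f$. Lemma 4 gives $\sum_{f\in V}\mathit{tr}(f)\le c(|S|+|V|)$.

The penalty terms sum to $\sum_{e\in R}\mathit{pen}(e)|e\cap V|$. If $|e|\le d$, the summand of $e$ is at most $d\,\mathit{pen}(e)$. Otherwise $\mathit{pen}(e)\le1$, and the summand is at most $d\,\mathit{pen}(e)$ plus the number of arcs from $V$ to $e$. So the sum is at most $d\,\mathit{pen}(R)+d|V|$. The claim now follows from Lemma 12(3). ◀

The *price* of a template is its size, plus $w(Y)$, plus the total penalty of the regular examples that it predicts wrongly.

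▶ **Lemma 14.** *From a template for $E$ one can compute, in time $f(t)\|E\|^{O(1)}$, a model whose cost is at most the price of the template.*

**Proof.** Let $M$ be the model of Lemma 10, and let $E_Y$ be the set of examples outside $R$ that meet $Y$. They have $m\le\sum_{y\in Y}\mathit{tr}(y)$ distinct traces on $S$. Choose $S'\subseteq S$ with $|S'|\le m$ on which these traces remain distinct. This can be done greedily, by always adding a feature that splits a class.

Put $Z=Y\cup S'$, and let $\mathcal B$ be the family of traces of $E_Y$ on $Z$. Two examples of $E_Y$ with the same trace on $Z$ have the same trace on $S$, and hence the same label. So $\mathcal B$ inherits a labelling, and we can apply (A3). By Lemma 4, the size grows by at most
$$\gamma c|Z|\le\gamma c\sum_{y\in Y}(1+\mathit{tr}(y)).$$
The new model agrees with $M$ on regular examples and is correct on $E_Y$. Every other example lies in $R$ and meets $Y$, so its penalty is included in $w(Y)$. ◀

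### 4.3 Proof of the Main Theorem

**Proof of Theorem 8.** In all three parts, $E$ is $d$-sparse for a constant $d$ that depends only on $h$ or on $k$. Compute $S$, $R$, and $w$ as above.

*Part 3.* Use the template with no pools and $Y=S$. The regular examples outside $R$ all have the same label, and we let $N$ be this constant. By Lemmas 12 and 13, the price is at most
$$w(S)+\mathit{pen}(R)\le(\beta(\alpha+1)+\alpha)\,\mathrm{OPT}.$$
Now apply Lemma 14.

*Parts 1 and 2: the algorithm.* Put $\delta=\varepsilon/(6\beta)$. A *splitting* of $E$ is a CI $E'$ obtained by replacing each feature $f$ by $m(f)\ge1$ copies, so that each example that contained $f$ now contains exactly one copy. Labels and penalties are unchanged. Every copy of $f$ gets the weight $w(f)$, and prices in $E'$ refer to these weights. We call $f$ *unsplit* if $m(f)=1$, and identify it with its copy.

For Part 1, apply Proposition 1 to $G_I(E)$ with $p=\lceil1/\delta\rceil$. In each pair $(H,\phi)$, keep for each example one preimage whose neighbourhood is mapped onto the features of the example, and delete its other preimages. For each of these features, keep one edge from the kept vertex to a preimage of the feature. This yields a list of splittings of treewidth at most some $k$, over which the average of $m(f)-1$ is at most $\delta$ for every $f$. For Part 2, the list consists of $E$ alone.

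Let $t^*$ be given by Theorem 11 for $k$ and $\delta$. For each splitting $E'$, we find a template of minimum price among those that have at most $t^*$ pools and only unsplit features in their pools. To do so, enumerate $t\le t^*$, $N\in\mathcal L_t$, and $\Theta$. Once these are fixed, introduce set variables for $X_1,\dots,X_t$, for $Y$, and for the set of wrongly predicted regular examples. All requirements on these sets are first-order properties of the labelled incidence graph. The price is the constant $q_0$ plus a linear function of the sets. Hence Proposition 3 applies.

Take the cheapest template found, and replace each copy in its exception set by the original feature. The exception set stays disjoint from the pools, as these contain only unsplit features. An example that is now regular in $E$ was regular in $E'$ and meets the pools in the same features. So we obtain a template for $E$ of no greater price. We return the model that Lemma 14 computes from it. The running time is as claimed.

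*Parts 1 and 2: the guarantee.* It suffices to show that one of the templates considered has price at most $(1+\varepsilon)\mathrm{OPT}$. Let $M^*$ be an optimal model and $V^*=\mathit{var}(M^*)$. Since $|V^*|\le\mathrm{OPT}$, Lemma 13 gives $w(V^*)\le2\beta\,\mathrm{OPT}$. By averaging, some splitting $E'$ in the list satisfies
$$\sum_{f\in V^*}(m(f)-1)\,w(f)\le\delta w(V^*).$$
Let $Y_0=\{f\in V^*:m(f)\ge2\}$. We have $m(f)\le2(m(f)-1)$ on $Y_0$, so all copies of features in $Y_0$ together weigh at most $2\delta w(V^*)$.

Put $V=V^*\setminus Y_0$ and
$$E_0=\{e\cap V: e\in E,\ e\cap Y_0=\emptyset\}.$$
The features in $V$ are unsplit, so the incidence graph of $E_0$ is isomorphic to a subgraph of $G_I(E')$. Apply Theorem 11 to $E_0$, $w$, and $M^*$. Then add all copies of the features in $Y_0$ to the exception set.

An example $e$ is now regular in $E'$ exactly if it avoids $Y_0$ and $e\cap V$ is regular in $E_0$. Thus we have a template for $E'$ whose pools contain only unsplit features. Its prediction for a regular example $e$ is $M^*(e\cap V)=M^*(e)$. Its price is therefore at most
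$$\mathit{cost}(M^*)+3\delta w(V^*)\le(1+6\beta\delta)\,\mathrm{OPT}=(1+\varepsilon)\,\mathrm{OPT}.$$

*Consistent models.* Apply (A3) with $Y=Z=F$ to a constant model that is correct on the empty example, if there is one. This gives a consistent model of size at most $B=\gamma\sum_e|e|$. For a target ratio $\rho$, set all penalties to $\rho B+1$. Then OPT is the least size of a consistent model, and every $\rho$-approximate solution is consistent. ◀

## 5 The Limits of Tractability

We first show that the assumptions of Theorem 8 are the right ones among classes closed under topological minors.

▶ **Theorem 15.** *Assume P ≠ NP. Let $\mathcal M$ be a standard type, and let $\mathcal G$ be a class of graphs closed under topological minors. Restrict* Minimum $\mathcal M$-Model, *or its consistent version, to CIs with $G_I(E)\in\mathcal G$.*

1. *There is a PTAS if and only if some graph is not a minor of any member of $\mathcal G$.*
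2. *There is a polynomial-time constant-factor approximation if and only if $\mathcal G$ is not the class of all graphs.*
3. *If $\mathcal G$ has unbounded treewidth, then the problem is NP-hard.*

**Proof.** The algorithms are those of Theorem 8. For the lower bounds we use the usual reduction from Hitting Set. Given a hypergraph with non-empty edges, take its vertices as features, its edges as examples with label 1, and $\emptyset$ as an example with label 0. The variables of a consistent model hit every edge. Conversely, a disjunction of $m$ variables has size $m$ in every standard type. So the optimum is the least size of a hitting set, and approximate solutions transfer. Large penalties give the same conclusion for the version with errors.

Hitting Set has no constant-factor approximation [11], which proves item 2. If the hypergraph is a subcubic graph, then $G_I(E)$ is a subdivision of it plus an isolated vertex. A subcubic minor of a graph is also a topological minor [10]. So if $\mathcal G$ excludes no minor, it contains all subcubic graphs, where Vertex Cover has no PTAS [2]. If $\mathcal G$ has unbounded treewidth, then by the grid theorem [10] it contains all planar subcubic graphs, where Vertex Cover is NP-hard [16]. ◀

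On bounded treewidth, smallest decision trees can be found exactly [3, 8]. The next theorem shows that no such result holds for all admissible types, unless P = NP.

▶ **Theorem 16.** *Deciding whether a CI has a consistent general BDD of at most a given size is NP-hard, even if the incidence graph has pathwidth at most 8.*

**Proof.** We reduce from Shortest Common Supersequence over the alphabet $\{1,2\}$, which is NP-hard [23]. An instance consists of non-empty strings and a bound $L$, which we may assume to be at most their total length.

Take two shared features $z_1,z_2$ and $L+1$ copies of each string. A copy of $a_1\cdots a_\ell$ has *private* features $x_i,x_i'$ for $0\le i\le\ell$ and $u_i,u_i'$ for $1\le i\le\ell$. It defines a function by the following scan over $i=0,\dots,\ell$:

- if $i\ge1$ and $u_i\wedge z_{a_i}$ holds, stop and output $u_i'$;
- otherwise, if $x_i$ holds, stop and output $x_i'$.

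If the scan never stops, the output is 0. For $1\le i\le\ell$, the copy has the *window*
$$W_i=\{x_{i-1},x_{i-1}',u_i,u_i',x_i,x_i',z_{a_i}\}.$$
The examples are all subsets of all windows, labelled by the scan. Different copies share only subsets of $\{z_1,z_2\}$, and these always get label 0. Listing the windows in order, with bags $W_i\cup\{z_1,z_2\}$ plus one example at a time, gives a path decomposition of width 8.

Let $P$ be the number of private features. We claim that a consistent BDD of size at most $P+L$ exists if and only if there is a common supersequence of length at most $L$.

Suppose that there is such a supersequence, and embed every copy into it, mapping index 0 to position 0. The scan of the supersequence has a BDD with one node for each of its private variables and one $z$-node for each letter. Replace each private variable by the disjunction of the private features of the same kind that are mapped to its position, or by 0 if there are none. The result has size at most $P+L$. It is consistent, since an example contains private features of at most one copy.

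Conversely, take a consistent BDD of size at most $P+L$, and fix a topological order of its nodes. The labels depend on every private feature within its window, so each private feature has a node. Hence there are at most $L$ nodes testing $z_1$ or $z_2$. Moreover, every string has a copy whose private features have exactly one node each. Consider a window $W_i$ of such a copy, and rename its features as $x,x',u,u',y,y',z$. Write $p\,?\,q:r$ for "if $p$ then $q$ else $r$". With all features outside the window set to 0, the BDD computes
$$x\;?\;x':\big((u\wedge z)\;?\;u':(y\wedge y')\big).$$

We use the following observation. Suppose that, after fixing the other variables, the BDD computes $p\,?\,q:r$, where each of $p,q,r$ has a single node. Then $p$ precedes $q$ and $r$. Indeed, suppose that $q$ comes first; the case of $r$ is symmetric. For both values of $q$, the remaining function depends on both $p$ and $r$. So all eight inputs reach the node that comes second. After that node $q$ is not read, and thus the output does not depend on $q$, a contradiction.

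With $z=1$, suitable restrictions give $x\,?\,x':r$ for each $r\in\{u,u',y,y'\}$, and also $u\,?\,u':y$. Hence $x$ precedes the other five private features of the window, and $u$ precedes $y$. For both values of $z$ the function depends on $x$. It follows that every subset of the window reaches the node of $x$.

Suppose that no $z$-node lies between the nodes of $x$ and $y$. Set $x=x'=y=0$ and $u'=y'=1$, and give $u$ either value. For $z=0$, changing $y$ changes the output, so the computation visits the node of $y$. For $z=1$, the computation follows the same path from $x$ to $y$. After $y$ it does not read $u$, so the output for $z=1$ is independent of $u$. But this output equals $u$, a contradiction.

Thus, for every $i$, a node testing $z_{a_i}$ lies strictly between the nodes of $x_{i-1}$ and $x_i$. The $z$-nodes, read in topological order, therefore spell a common supersequence of length at most $L$. ◀

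## 6 Conclusion

On data whose incidence graph excludes a fixed minor, all standard model types can be learned to within a factor $1+\varepsilon$ by the same algorithm. The algorithm uses the type only through restriction, pooling, and exceptions, so a further type can be added by checking these three conditions. Several questions remain open.

- Is there an approximation scheme for formulas or BDDs on data of bounded rank-width? Pooling by disjunctions relies on sparsity, so our proof does not apply.
- Do decision sets, that is, DNF formulas, admit such a scheme on minor-free data? We have not established (A3) for them, since one exception may require changing many terms.
- Does Theorem 8 extend to all subgraph-closed classes with strongly sublinear separators?
- Can the number of pools in Theorem 11 be bounded by an elementary function of $k$ and $1/\delta$?

## References

1. M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.
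2. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 237, 2000.
3. Anonymous. Fixed-parameter tractability of learning small decision trees. Manuscript.
4. S. Arnborg, J. Lagergren, and D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 12(2), 1991.
5. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1), 1994.
6. N. Bansal and S. W. Umboh. Tight approximation bounds for dominating set on graphs of bounded arboricity. *Inf. Process. Lett.*, 122, 2017.
7. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.
8. K. K. Dabrowski, E. Eiben, S. Ordyniak, G. Paesani, and S. Szeider. Learning small decision trees for data of low rank-width. In *AAAI*, pages 10476–10483, 2024.
9. A. Dawar, M. Grohe, S. Kreutzer, and N. Schweikardt. Approximation schemes for first-order definable optimisation problems. In *LICS*, 2006.
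10. R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.
11. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
12. Z. Dvořák. Thin graph classes and polynomial-time approximation schemes. In *SODA*, 2018. Numbering as in arXiv:1704.00125.
13. Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Comb.*, 27(4), 2020. Numbering as in arXiv:1907.12634.
14. J. Gajarský and P. Hliněný. Kernelizing MSO properties of trees of fixed height, and some consequences. *Log. Methods Comput. Sci.*, 11(1), 2015.
15. J. Gajarský, P. Hliněný, J. Obdržálek, S. Ordyniak, F. Reidl, P. Rossmanith, F. Sánchez Villaamil, and S. Sikdar. Kernelization using structural parameters on sparse graph classes. *J. Comput. Syst. Sci.*, 84, 2017.
16. M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 32(4), 1977.
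17. T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Inf. Comput.*, 126(2), 1996.
18. S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.
19. L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Inf. Process. Lett.*, 5(1), 1976.
20. J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *Eur. J. Comb.*, 27(6), 2006.
21. S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. A general theoretical framework for learning smallest interpretable models. *Artif. Intell.*, 350:104441, 2026.
22. S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In *AAAI*, 2021.
23. K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theor. Comput. Sci.*, 16, 1981.
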